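# JENSEN'S INEQUALITY AND WEAK CONTINUITY FOR CONVEX SET FUNCTIONS AND SET VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Convexity of a set function involves mixtures of two sets. We ask whether it implies Jensen's inequality for more sets. On a separable atomless probability space, the inequality for $k\ge2$ sets does not imply it for $k+1$ sets. For a $1$-Lipschitz function it implies the inequality for any number of sets with error $1/(2k)$, and this constant is sharp. We compute the worst error near each density and show that it is also the worst weak discontinuity there. At a constant density $t$ it vanishes exactly when $t$ is the value of a $k\times k$ game with payoffs $0$ and $1$. Over densities bounded away from $0$ and $1$ it decays exponentially in $k$, and the sharp exponent is a binary entropy. Finally, a cone-convex set vector function on the whole σ-algebra is weakly continuous if and only if it is bounded, uniformly continuous in measure and satisfies all the Jensen inequalities.*

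Keywords: Convex set function, Morris sequence, Jensen's inequality, weak continuity, matrix game, vector optimization.

## 1. INTRODUCTION

We fix an atomless probability space $(\Omega,\mathcal A,\mu)$ with $L^1$ separable, and write $\|\cdot\|$ for the norm of $L^1$. A set $A$ is identified with its indicator $I_A$. The weak-∗ topology of $L^\infty$ is called weak, and its convergence is written $\rightharpoonup$. The weak closure of $\mathcal A$ is the compact metrizable set $\overline{\mathcal A}=\{f:0\le f\le1\}$ (Corollary 3.6 and Remark 3.7 in [1]). We call its elements densities. On $\overline{\mathcal A}$ the weak topology agrees with the weak topology of $L^2$.

Morris [10] replaces the missing convex combination of two sets $A,B$ by sequences $Z_n\rightharpoonup\alpha I_A+(1-\alpha)I_B$. He calls $H$ convex when $\limsup H(Z_n)\le\alpha H(A)+(1-\alpha)H(B)$ along them. Chou, Hsia and Lee [1] extend this to subfamilies $\mathcal S\subset\mathcal A$ and introduce the lower and upper semicontinuous hulls $\overline H$ and $\hat H$ on the weak closure $\overline{\mathcal S}$. For bounded $H$, the numbers $\overline H(f)$ and $\hat H(f)$ are the least and greatest limits of $H(Z_n)$ over sequences $Z_n\rightharpoonup f$ in $\mathcal S$. We put
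$$\operatorname{osc}H(f)=\hat H(f)-\overline H(f).$$

We say that $H$ is weakly continuous at $f$ if all these sequences $H(Z_n)$ have the same finite limit, and weakly continuous if this holds at every $f\in\overline{\mathcal S}$. This is the notion used by Hsia and Lee [4, 5], and it is a standing hypothesis in Kouada's study [6] of cone-convex set vector functions. The words "Lipschitz" and "uniformly continuous" always refer to the distance $\mu(A\triangle B)$. For conjugate functions in this setting, see Lai and Lin [7].

In a vector space, Jensen's inequality follows from convexity by induction. The induction is not available here, because a mixture of two sets is not a set. Under weak continuity one can work with the convex extension $\overline H$ instead (Lemma 9 and Proposition 10 in [6]). This raises a question that we have not found in the literature: *does a convex set function satisfy Jensen's inequality, and how much of the hypothesis of weak continuity does that inequality contain?*

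For Lipschitz functions, both parts are answered by one explicit quantity $\omega_k(f)$, obtained in the second section (Theorem 9). The third section evaluates it, giving the constant $1/(2k)$, the game values and the entropy exponent (Theorems 11, 13 and 15). The fourth treats set vector functions and vector optimization.

As for notation, $xy$ is the scalar product of Euclidean vectors, $e=(1,\dots,1)$, $a_+=\max(a,0)$, and $\Lambda_k$ is the set of probability vectors in $\mathbb R^k$. We always take $k\ge2$.

## 2. CONVEXITY OF ORDER $k$ OF SET FUNCTIONS

**1. Definitions:** a) A *mixture* of $A_1,\dots,A_k$ is a density $\sum\lambda_iI_{A_i}$ with $\lambda\in\Lambda_k$. A sequence of sets converging weakly to it is a *mixing sequence*.

b) A non-empty family $\mathcal S\subset\mathcal A$ is *$k$-convex* if every mixing sequence of $k$ of its members is eventually in $\mathcal S$.

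c) A real function $H$ on such a family is *$k$-convex* if, along all these sequences,
$$\limsup H(Z_n)\le\sum_{i=1}^k\lambda_iH(A_i).\quad\square$$

**2. Remark:** A subsequence of a mixing sequence is a mixing sequence. It is therefore equivalent to ask for b) and c) along some subsequence, as is done in [1, 6] for $k=2$. We call $2$-convex functions convex. Clearly $(k+1)$-convexity implies $k$-convexity.

One may prefer to test only sequences with $\bigcap A_i\subset Z_n\subset\bigcup A_i$, which for $k=2$ have the special form used by Morris. Our results are the same under that convention. Lemma 4, through which the upper bounds pass, uses only such sequences in its hypothesis, and our examples are $k$-convex in the sense of Definitions 1. □

**3. Lemma:** *If $Z_n\rightharpoonup f$ and $g\in\overline{\mathcal A}$, there are sets $Y_n\rightharpoonup g$ with $\mu(Y_n\triangle Z_n)\to\|f-g\|$.* □

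*Proof:* Let $a=(f-g)_+/f$ and $b=(g-f)_+/(1-f)$, with $0/0=0$. The densities $g_n=(1-a)I_{Z_n}+b(1-I_{Z_n})$ converge weakly to $g$, and
$$\|g_n-I_{Z_n}\|=\int\big(aI_{Z_n}+b(1-I_{Z_n})\big)\,d\mu\to\|f-g\|.$$
For a fixed set $Z$, the function
$$u\mapsto\|u-I_Z\|=\int_Z(1-u)\,d\mu+\int_{\Omega\setminus Z}u\,d\mu\tag{1}$$
is affine and weakly continuous on $\overline{\mathcal A}$. Since $\mathcal A$ is dense, we can choose $Y_n$ within $1/n$ of $g_n$ in a metric for the weak topology, with $\mu(Y_n\triangle Z_n)$ within $1/n$ of $\|g_n-I_{Z_n}\|$. □

Next we check that McShane's extension formula [9] preserves $k$-convexity.

**4. Lemma:** *Let $H$ be bounded and $k$-convex on a $k$-convex family $\mathcal S$, and let $L>0$. Then*
$$H_L(B)=\inf\{H(A)+L\mu(A\triangle B):A\in\mathcal S\}$$
*is $L$-Lipschitz and $k$-convex on $\mathcal A$. If $H$ is $L$-Lipschitz, then $H_L=H$ on $\mathcal S$. If $H$ is uniformly continuous, then $H_L\to H$ uniformly on $\mathcal S$ as $L\to\infty$.* □

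*Proof:* The Lipschitz assertions are immediate. For $B\in\mathcal S$, the infimum may be restricted to sets $A$ with $\mu(A\triangle B)\le(\sup H-\inf H)/L$. This gives the last assertion.

Let $Z_n\rightharpoonup\sum_{i\le k}\lambda_iI_{B_i}$. We may assume that $H_L(Z_n)$ converges. Given $\varepsilon>0$, choose $A_i\in\mathcal S$ with $H(A_i)+L\mu(A_i\triangle B_i)\le H_L(B_i)+\varepsilon$. Lemma 3 gives $Y_n\rightharpoonup\sum\lambda_iI_{A_i}$ with
$$\lim\mu(Y_n\triangle Z_n)\le\sum\lambda_i\mu(A_i\triangle B_i).$$
The limit of $(Y_n)$ equals $1$ on $\bigcap A_i$ and $0$ outside $\bigcup A_i$. After changes on sets of measure tending to $0$, we thus have $\bigcap A_i\subset Y_n\subset\bigcup A_i$. Eventually $Y_n\in\mathcal S$, and
$$\lim H_L(Z_n)\le\limsup\,[H(Y_n)+L\mu(Y_n\triangle Z_n)]\le\sum\lambda_iH_L(B_i)+\varepsilon.\quad\square$$

The *Jensen defect* of $H$ at a finite mixture $g=\sum\theta_jI_{B_j}$ is the number $\hat H(g)-\sum\theta_jH(B_j)$. Thus $k$-convexity says that the defects at mixtures of $k$ sets are non-positive.

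**5. Lemma:** *Let $H$ be convex and $L$-Lipschitz on $\mathcal A$.*

*a) The hulls $\overline H$ and $\hat H$ extend $H$ and are $L$-Lipschitz for $\|\cdot\|$, and $\overline H$ is convex.*

*b) The Jensen defect at a mixture $g$ is at most $\operatorname{osc}H(g)$. For every density $f$, the upper limit of the defects at finite mixtures $g$, as $\|g-f\|\to0$, is $\operatorname{osc}H(f)$.* □

*Proof:* a) The hulls extend $H$ because $Z_n\rightharpoonup I_A$ implies $\mu(Z_n\triangle A)\to0$, by (1). They are Lipschitz by Lemma 3. For convexity (compare [1]), take $A_n\rightharpoonup f$ and $B_n\rightharpoonup g$ with $H(A_n)\to\overline H(f)$ and $H(B_n)\to\overline H(g)$. Then use lower semicontinuity in
$$\overline H(\alpha I_{A_n}+(1-\alpha)I_{B_n})\le\alpha H(A_n)+(1-\alpha)H(B_n).$$

b) By a), $\overline H(g)\le\sum\theta_jH(B_j)$, which is the first assertion. Since $\operatorname{osc}H$ is norm continuous, the upper limit is at most $\operatorname{osc}H(f)$. Conversely, take $B_j\rightharpoonup f$ with $H(B_j)\le\overline H(f)+\varepsilon$. By Mazur's theorem in $L^2$, some mixture $g$ of the $B_j$ satisfies $\|g-f\|\le\varepsilon$. Its defect is at least $\operatorname{osc}H(f)-(L+1)\varepsilon$. □

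Although $\overline H$ need not be weakly continuous, it is insensitive to oscillations of limited amplitude.

**6. Lemma:** *Let $H$ be convex and Lipschitz on $\mathcal A$, and let $f\in\overline{\mathcal A}$. If $|u_n|\le1$ and $u_n\rightharpoonup0$, then*
$$\overline H\big(f+f(1-f)u_n\big)\to\overline H(f).\quad\square$$

*Proof:* Fix $\varepsilon>0$. Let $R$ be the set of pairs $(g,d)\in L^2\times L^2$ such that
$$0\le d\le\min(g,1-g),\qquad\limsup_n\overline H(g+du_n)\le\overline H(f)+\varepsilon.$$
By Lemma 5 a), $R$ is convex and norm closed, hence weakly closed.

Choose $A_j\rightharpoonup f$ with $H(A_j)\le\overline H(f)+\varepsilon$ for all $j$. Given $i$ and $j$, put
$$g=\tfrac12(I_{A_i}+I_{A_j}),\qquad d=\tfrac12I_{A_i\triangle A_j}=g-I_{A_i}I_{A_j}.$$
We have $g+du_n\rightharpoonup g$. Since $\overline H\le\hat H$, upper semicontinuity of $\hat H$ and convexity of $H$ give
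$$\limsup_n\overline H(g+du_n)\le\hat H(g)\le\overline H(f)+\varepsilon.$$
So $(g,d)\in R$. Letting $j\to\infty$ and then $i\to\infty$, we get $(f,f-f^2)\in R$. As $\varepsilon$ is arbitrary, lower semicontinuity of $\overline H$ finishes the proof. □

Let $\Pi$ be the set of families $\pi=(\pi_x)_{x\in\{0,1\}^k}$ of densities with $\sum_x\pi_x=1$. The marginals of $\pi$ are the densities $m_i(\pi)=\sum_xx_i\pi_x$. We show that $k$ values of $\overline H$ can be approached simultaneously, with any prescribed overlaps between the approximating sets. The device of nearly maximizing an $L^2$ norm is borrowed from convex integration (see for instance [2]).

**7. Proposition:** *Let $H$ be convex and $L$-Lipschitz on $\mathcal A$, and let $\pi\in\Pi$. There are measurable partitions $(B^n_x)_{x\in\{0,1\}^k}$ of $\Omega$ such that $B_x^n\rightharpoonup\pi_x$ for every $x$, and such that the sets $A_i^n=\bigcup_{x_i=1}B^n_x$ satisfy*
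$$H(A^n_i)\to\overline H(m_i(\pi)),\qquad i=1,\dots,k.\quad\square$$

*Proof:* Let $(\varphi_j)_{j\ge1}$ be norm dense in $\overline{\mathcal A}$. The metric
$$\rho(\pi,\pi')=\sum_x\sum_j2^{-j}\Big|\int\varphi_j(\pi_x-\pi'_x)\,d\mu\Big|$$
defines the weak topology of $\Pi$ and is at most $\sum_x\|\pi_x-\pi'_x\|$. Fix $\varepsilon>0$ and let
$$O=\{\pi'\in\Pi:\ \rho(\pi',\pi)<\varepsilon,\ \ \overline H(m_i(\pi'))<\overline H(m_i(\pi))+\varepsilon\text{ for all }i\}.$$
Put $N(\pi')=\sum_x\int(\pi'_x)^2d\mu$ and $s=\sup_ON\le1$. We claim that $s=1$.

Take functions $r_n\rightharpoonup0$ with values $\pm1$; they exist because $1/2\in\overline{\mathcal A}$. Let $\pi'\in O$ and $x\ne y$. Define $\pi^n\in\Pi$ by adding $r_n\pi'_x\pi'_y$ to $\pi'_x$ and subtracting it from $\pi'_y$. Then $\pi^n\rightharpoonup\pi'$ and
$$m_i(\pi^n)=m_i(\pi')+(x_i-y_i)r_n\pi'_x\pi'_y.$$
If $x_i\neq y_i$, one of $\pi'_x,\pi'_y$ is at most $m_i(\pi')$ and the other is at most $1-m_i(\pi')$. Lemma 6 therefore gives $\overline H(m_i(\pi^n))\to\overline H(m_i(\pi'))$ for every $i$. Hence $\pi^n\in O$ for large $n$, and
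$$s\ge\lim N(\pi^n)=N(\pi')+2\int(\pi'_x\pi'_y)^2d\mu.$$
As $N(\pi')\to s$ within $O$, all the products $\pi'_x\pi'_y$ with $x\ne y$ thus tend to $0$ in $L^2$. Since $1-N(\pi')=\sum_{x\ne y}\int\pi'_x\pi'_y\,d\mu$, the claim follows.

Now choose $\pi'\in O$ with $N(\pi')>1-\varepsilon$. Let $B_x$ be the set where $\pi'_x$ is the largest component, ties being broken in a fixed order. Pointwise,
$$\sum_x|I_{B_x}-\pi'_x|=2\big(1-\max_x\pi'_x\big)\le2\Big(1-\sum_x(\pi'_x)^2\Big).$$
So $\sum_x\|I_{B_x}-\pi'_x\|<2\varepsilon$. The partition $(B_x)$ is then within $3\varepsilon$ of $\pi$ for $\rho$, and the associated sets satisfy $H(A_i)\le\overline H(m_i(\pi))+(1+2L)\varepsilon$. Let $\varepsilon\to0$ and use the definition of $\overline H$. □

**8. Definition:** For $\lambda\in\Lambda_k$, $t\in[0,1]$ and a random vector $X\in\{0,1\}^k$ with law $\nu$, let
$$\Gamma(\lambda,\nu,t)=\mathbb E|\lambda X-t|+\sum_i\lambda_i|\mathbb EX_i-t|.$$
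We set
$$\gamma_\lambda(t)=\min_\nu\Gamma(\lambda,\nu,t),\qquad\omega_k(f)=\min_{\lambda\in\Lambda_k}\int\gamma_\lambda(f)\,d\mu.\quad\square$$

The functions $\Gamma$ and $\gamma$ are continuous in all their arguments and $2$-Lipschitz in $t$, so the minima exist. Taking all the $X_i$ equal, with mean $t$, gives
$$\gamma_\lambda(t)\le2t(1-t).\tag{2}$$

**9. Theorem:** *a) Let $H$ be $L$-Lipschitz and $k$-convex on a $k$-convex family $\mathcal S$. Then*
$$\operatorname{osc}H(f)\le L\,\omega_k(f)\qquad\text{for all }f\in\overline{\mathcal S}.$$
*If $g=\sum\theta_jI_{B_j}$ is a mixture of any finite number of members of $\mathcal S$, and $Z_n\rightharpoonup g$ with $Z_n\in\mathcal S$, then*
$$\limsup H(Z_n)\le\sum\theta_jH(B_j)+L\,\omega_k(g).$$

*b) If $f\in\overline{\mathcal A}$ and $0<\beta<\omega_k(f)$, there is a $1$-Lipschitz $k$-convex function $H\ge0$ on $\mathcal A$ with $\overline H(f)=0$ and $\hat H(f)\ge\beta$.*

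*Thus $\omega_k(f)$ is the supremum of $\operatorname{osc}H(f)$ over the $1$-Lipschitz $k$-convex functions on $\mathcal A$.* □

*Proof:* a) By Lemma 4 we may assume $\mathcal S=\mathcal A$. Let $\lambda$ attain $\omega_k(f)$, and let $\varepsilon>0$. Approximate $f$ uniformly by a simple density and choose an optimal law for each of its values. This gives $\pi\in\Pi$ with $\Gamma(\lambda,\pi,f)\le\gamma_\lambda(f)+\varepsilon$ pointwise.

Take the sets of Proposition 7 and put $g_n=\sum\lambda_iI_{A_i^n}$. Since $g_n=\lambda x$ on $B^n_x$,
$$\|g_n-f\|\to\int\sum_x\pi_x|\lambda x-f|\,d\mu.$$
By Lemma 5 a) and $k$-convexity,
$$\hat H(f)\le L\|g_n-f\|+\sum\lambda_iH(A_i^n).$$
Moreover $H(A_i^n)\to\overline H(m_i(\pi))\le\overline H(f)+L\|m_i(\pi)-f\|$. In the limit,
$$\hat H(f)\le\overline H(f)+L\int\Gamma(\lambda,\pi,f)\,d\mu\le\overline H(f)+L(\omega_k(f)+\varepsilon).$$
This proves the first inequality. The second follows from Lemma 5 b).

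b) *Step 1.* Choose a finite partition of $\Omega$ whose conditional expectation operator $P$ satisfies
$$\beta+3\|f-Pf\|\le\omega_k(f).\tag{3}$$
The function $q(g)=\|P(g-f)\|$ is convex, weakly continuous and $1$-Lipschitz. We claim that every mixture $g=\sum_{i\le k}\lambda_iI_{A_i}$ satisfies
$$\|g-f\|+\sum\lambda_iq(I_{A_i})\ge\beta.\tag{4}$$
On a cell $D$ of positive measure, let $t_D$ be the value of $Pf$, and let $\nu_D$ be the law of $(I_{A_1},\dots,I_{A_k})$ under $\mu(\cdot\mid D)$. Then
$$\|g-Pf\|+\sum\lambda_iq(I_{A_i})=\sum_D\mu(D)\Gamma(\lambda,\nu_D,t_D)\ge\int\gamma_\lambda(Pf)\,d\mu\ge\omega_k(f)-2\|f-Pf\|.$$
Together with (3), this gives (4).

*Step 2.* For any sequence $Z_n\rightharpoonup f$, define
$$\Phi(g)=\max\Big\{q(g),\ \sup_n\big(\beta-\|g-I_{Z_n}\|\big)\Big\},\qquad H(A)=\Phi(I_A).\tag{5}$$
By (1), $\Phi$ is convex on $\overline{\mathcal A}$. The function $H$ is non-negative and $1$-Lipschitz, and $H(Z_n)\ge\beta$.

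Let $Y_j\rightharpoonup g=\sum_{i\le k}\lambda_iI_{A_i}$. Choose $n_j$ attaining the supremum in (5) at $I_{Y_j}$ to within $1/j$. Every subsequence of $(n_j)$ has a further subsequence which is constant or tends to infinity. If it is constant, equal to $n$, then $\mu(Y_j\triangle Z_n)\to\|g-I_{Z_n}\|$ by (1). If it tends to infinity, then $\liminf\mu(Y_j\triangle Z_{n_j})\ge\|g-f\|$ along it, by weak lower semicontinuity of the norm. Therefore
$$\limsup H(Y_j)\le\max\{\Phi(g),\ \beta-\|g-f\|\}\le\sum\lambda_iH(A_i),$$
where the last inequality uses the convexity of $\Phi$ and (4). So $H$ is $k$-convex.

*Step 3.* It remains to choose $(Z_n)$. Let $W_n\rightharpoonup f$. By (1) and (2),
$$\lim_i\lim_j\mu(W_i\triangle W_j)=\int2f(1-f)\,d\mu\ge\omega_k(f)>\beta.$$
Passing to a subsequence, we may assume $\mu(W_i\triangle W_j)>\beta$ for all $i\ne j$. With $Z_n=W_{2n}$ we get $H(W_{2n})\ge\beta$ and $H(W_{2n+1})=q(I_{W_{2n+1}})\to0$. □

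## 3. THE JENSEN DEFECT, MATRIX GAMES AND ENTROPY

The *unbiased rounding* of a real number $y$ is the random variable $N\in\{\lfloor y\rfloor,\lceil y\rceil\}$ with mean $y$. If $\theta$ is the fractional part of $y$, then
$$\mathbb E|N-y|=2\theta(1-\theta)\le\min\{1/2,\ 2\operatorname{dist}(y,\mathbb Z)\}.\tag{6}$$

**10. Lemma:** *We have $\omega_k(f)\le1/(2k)$ for every density $f$. For a constant density $t\le1/k$, we have $\omega_k(t)=2t(1-kt)$.* □

*Proof:* Take $\lambda=e/k$. Let $N$ be the unbiased rounding of $kt$, and let $X$ be uniform among the vectors with $N$ ones. Then $\mathbb EX_i=t$ and $\lambda X=N/k$, so (6) gives both upper bounds.

For the lower bound, let $\lambda$ and $X$ be arbitrary, and put $m_i=\mathbb EX_i$. Since $\mathbb E(\lambda X-t)=\sum\lambda_i(m_i-t)$,
$$\Gamma=2\,\mathbb E(t-\lambda X)_++2\sum\lambda_i(m_i-t)_+.$$
Now $(t-\lambda X)_+\ge t-\sum\min(\lambda_i,t)X_i$, and $\min(\lambda_i,t)m_i\le t^2+\lambda_i(m_i-t)_+$. Hence $\Gamma\ge2(t-kt^2)$. □

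**11. Theorem:** *a) Let $H$ be $L$-Lipschitz and $k$-convex on a $k$-convex family $\mathcal S$. For every finite mixture $\sum\theta_jI_{B_j}$ of members of $\mathcal S$, and every sequence $(Z_n)$ in $\mathcal S$ converging weakly to it,*
$$\limsup H(Z_n)\le\sum\theta_jH(B_j)+\frac L{2k}.$$
*Moreover, for every $\varepsilon>0$ there are finitely many $b_j\in\mathbb R$ and $\varphi_j\in L^1$ such that*
$$\Big|H(A)-\max_j\Big(b_j+\int_A\varphi_j\,d\mu\Big)\Big|\le\frac L{4k}+\varepsilon\qquad\text{for all }A\in\mathcal S.$$

*b) Both constants are optimal on $\mathcal S=\mathcal A$. The second remains optimal if all weakly continuous approximants are allowed.*

*c) There are a Lipschitz function on $\mathcal A$ and a subfamily of $\mathcal A$ which are $k$-convex but not $(k+1)$-convex.* □

*Proof:* a) The first assertion follows from Theorem 9 and Lemma 10. For the second, we may assume $\mathcal S=\mathcal A$ by Lemma 4. Since $\overline H$ is convex and weakly lower semicontinuous, for each density $f$ it has a minorant $\ell(g)=b+\int\varphi g\,d\mu$ with $\ell(f)>\overline H(f)-\varepsilon$. The inequality $\hat H-\ell<L/(2k)+\varepsilon$ holds at $f$, hence on a weak neighborhood of $f$. By compactness, finitely many such minorants satisfy
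$$0\le H-\max_j\ell_j<\frac L{2k}+\varepsilon\quad\text{on }\mathcal A.$$
Add $L/(4k)$ to each of them.

b) and c) Let $N>k$ be an integer, $f=1/N$, and $\beta=\omega_k(f)=2(N-k)/N^2$. Then (3) holds for the trivial partition. Divide $\Omega$ into sets $B_1,\dots,B_N$ of measure $1/N$, and take $Z_n\rightharpoonup f$. Since $\mu(B_j\triangle Z_n)\to2(N-1)/N^2>\beta$, we may assume $\mu(B_j\triangle Z_n)>\beta$ for all $j$ and $n$. Steps 1 and 2 in the proof of Theorem 9 use only (3), so
$$H(A)=\max\Big\{\Big|\mu(A)-\frac1N\Big|,\ \beta-\inf_n\mu(A\triangle Z_n)\Big\}$$
is $1$-Lipschitz and $k$-convex. However,
$$H(B_j)=0,\qquad H(Z_n)\ge\beta,\qquad Z_n\rightharpoonup\frac1N\sum_jI_{B_j}.$$
So $H$ is not $N$-convex. The family $\{A:H(A)<\beta\}$ is $k$-convex and contains every $B_j$ but no $Z_n$. Taking $N=k+1$ proves c).

For $N=2k$, the Jensen defect is at least $\beta=1/(2k)$. By Lemma 5 b), $\operatorname{osc}H(f)\ge1/(2k)$ as well. Every weakly continuous function is therefore at uniform distance at least $1/(4k)$ from $H$. □

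**12. Example:** On $[0,1]$ with Lebesgue measure, let $Z_n$, $n\ge1$, be the set of numbers whose $(n+1)$-th ternary digit is $0$. Then
$$H(A)=\max\Big\{\Big|\mu(A)-\frac13\Big|,\ \frac29-\inf_n\mu(A\triangle Z_n)\Big\}$$
is convex in the sense of Morris. It vanishes on each of the intervals $[0,\frac13]$, $[\frac13,\frac23]$, $[\frac23,1]$, and it equals $2/9$ along their mixing sequence $(Z_n)$. □

We now determine the constant densities at which there is no defect.

**13. Theorem:** *For $t\in[0,1]$, the following are equivalent:*

*a) every Lipschitz $k$-convex function on $\mathcal A$ is weakly continuous at the constant density $t$;*

*b) every bounded, uniformly continuous, $k$-convex function on a $k$-convex family $\mathcal S$ with $t\in\overline{\mathcal S}$ is weakly continuous at $t$;*

*c) $t$ is the value of a zero-sum game with a $k\times k$ payoff matrix of zeros and ones.* □

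*Proof:* Lemma 4 and uniform approximation show that a) implies b), and the converse is clear. By Theorem 9, a) means that $\omega_k(t)=0$. That is, there are $\lambda\in\Lambda_k$ and a random vector $X\in\{0,1\}^k$ with
$$\lambda X=t\ \text{ almost surely},\qquad\mathbb EX_i=t\ \text{ whenever }\lambda_i>0.\tag{7}$$

Given a game as in c), let $\lambda$ be an optimal strategy of the row player, and let $X$ be a column drawn according to an optimal strategy of the opponent. Then (7) is complementary slackness.

Conversely, assume (7) and keep only the $r\le k$ coordinates with $\lambda_i>0$. The point $te$ is a convex combination of zero-one vectors in the hyperplane $\{x\in\mathbb R^r:\lambda x=t\}$. By Carathéodory's theorem, $r$ of them suffice. In the game having these vectors as columns, each player has a strategy with payoff $t$ against every reply. Its value is therefore $t$. Repeating rows and columns makes it a $k\times k$ game with the same value. □

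**14. Remark:** Each $k$ forces weak continuity at only finitely many constants, all rational. The answer does not depend on the denominator alone. For instance, $\omega_4(1/5)=2/25$ by Lemma 10, whereas $\omega_4(2/5)=0$. To see the latter, take $\lambda=(1,1,1,2)/5$ and give the vectors $1100$, $1010$, $0110$, $0001$ the probabilities $1/5$, $1/5$, $1/5$, $2/5$.

Condition (7) says that scaled Bernoulli laws are jointly mixable in the sense of Wang and Wang [11]. □

The worst case in Theorem 11 occurs at the density $1/(2k)$, which tends to $0$. Away from $0$ and $1$ the defect is much smaller. Let
$$h(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta).$$
The upper bound below uses the fact that random subset sums are exponentially dense (compare Lueker [8]), through a second moment argument in the manner of Erdős and Rényi [3]. The additional difficulty is that the mean of every coordinate is prescribed.

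**15. Theorem:** *Let $0<\delta<1/2$. There is a constant $c=c(\delta)$ such that the following holds for all $k$ large enough in terms of $\delta$.*

*a) If $f$ takes its values in $\{0,1\}\cup[\delta,1-\delta]$, then $\omega_k(f)\le k^c\exp(-kh(\delta))$.*

*b) If $f$ is uniformly distributed on $[\delta,1-\delta]$, then $\omega_k(f)\ge k^{-c}\exp(-kh(\delta))$.* □

*Proof:* We use the standard estimates
$$\binom nj\ge\frac{\exp(nh(j/n))}{n+1},\qquad\sum_{j\le an}\binom nj\le\exp(nh(a))\quad(0<a\le1/2).$$

a) *Step 1: the weights.* Put $m=\lceil2/\delta\rceil$, $J=\lceil\log_2k\rceil$ and $n=k-m(J+1)$. Choose $w_1,\dots,w_{n-1}$ independently and uniformly in $[0,1)$. Set $w_n=n-\sum_{i<n}w_i$ and $w=(w_1,\dots,w_n)$. For each $\ell=0,\dots,J$, add a group of $m$ weights equal to $2^\ell$. We now have $k$ weights, with sum $W=n+m(2^{J+1}-1)$. Dividing them by $W$ gives a random $\lambda\in\Lambda_k$.

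Fix $t\in[\delta,1-\delta]$ and $\sigma\in(0,1]$, and let
$$G=\{x\in\{0,1\}^n:\operatorname{dist}(wx-tW,\mathbb Z)\le\sigma/2\}.$$

*Step 2: if $te\in\operatorname{co}G$, then $\gamma_\lambda(t)\le\sigma$.* In this step $w$ is fixed. Let the first $n$ coordinates of $X$ form a random element $X'$ of $G$ with mean $te$. Then $T_{J+1}=wX'-tn$ has mean zero and $|T_{J+1}|\le2^{J+1}$.

We fill the groups in the order $\ell=J,\dots,0$. Suppose that $T_{\ell+1}$ has mean zero and $|T_{\ell+1}|\le2^{\ell+1}$. Since $tm\ge2$ and $(1-t)m\ge2$, the number
$$y_\ell=tm-2^{-\ell}T_{\ell+1}$$
lies in $[0,m]$. Conditionally on the earlier choices, let $N_\ell$ be its unbiased rounding. Put ones in a uniformly chosen subset of size $N_\ell$ of the $\ell$-th group, and zeros in the rest of that group. Each of these coordinates has mean $\mathbb Ey_\ell/m=t$. Also
$$T_\ell:=T_{\ell+1}+2^\ell(N_\ell-tm)=2^\ell(N_\ell-y_\ell)$$
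has mean zero and $|T_\ell|\le2^\ell$, so the construction continues.

At the end, all $k$ coordinates have mean $t$, and
$$W(\lambda X-t)=T_0=N_0-y_0\equiv wX'-tW\pmod1.$$
Thus $\operatorname{dist}(y_0,\mathbb Z)\le\sigma/2$, and (6) gives $\mathbb E|T_0|\le\sigma$. Since $W\ge1$, the assertion follows.

*Step 3: a variance bound.* Now let $w$ be random. For $x\in\{0,1\}^n\setminus\{0,e\}$, let $\xi_x$ be the indicator of the event $x\in G$. We have
$$wx\equiv\sum_{i<n}(x_i-x_n)w_i\pmod 1.$$
The integer vector $(x_i-x_n)_{i<n}$ is non-zero, so this residue is uniform and $\mathbb E\xi_x=\sigma$. The integer vectors attached to $x$ and $x'$ are linearly independent unless $x'\in\{x,e-x\}$. When they are linearly independent, the pair of residues has no non-trivial Fourier coefficient, so $\xi_x$ and $\xi_{x'}$ are independent. Hence, for all real coefficients $a_x$,
$$\operatorname{Var}\Big(\sum a_x\xi_x\Big)\le2\sigma\sum a_x^2.\tag{8}$$

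*Step 4: the convex hull.* Let $R$ be the unbiased rounding of $tn$ plus an independent symmetric sign $\pm1$. Let $\nu$ be the law of a vector chosen uniformly among those in $\{0,1\}^n$ with $R$ ones. For large $n$, this law is well defined and gives no mass to $0$ or $e$. Its mean is $te$. Since $|R-tn|\le2$,
$$\max_x\nu(x)\le\alpha:=c_1n\exp(-nh(\delta)),$$
where $c_1\ge1$ depends only on $\delta$. By symmetry, the covariance matrix $Q$ of $\nu$ has the eigenvalues
$$\frac{\operatorname{Var}R}n\quad\text{and}\quad\frac{nt(1-t)-(\operatorname{Var}R)/n}{n-1}.$$
As $1\le\operatorname{Var}R\le2$, both are at least $1/n$ for large $n$, uniformly in $t\in[\delta,1-\delta]$.

Consider the random vector and matrix
$$b=\frac1\sigma\sum_x\nu(x)\xi_x(x-te),\qquad B=\frac1\sigma\sum_x\nu(x)\xi_x(x-te)(x-te)^{\mathsf T}.$$
Their means are $0$ and $Q$. By (8), each entry has variance at most $2\alpha/\sigma$. Using the Euclidean norm on the entries,
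$$\mathbb E\big(n|b|^2+|B-Q|^2\big)\le4n^2\alpha/\sigma.\tag{9}$$

If $te\notin\operatorname{co}G$, there is a unit vector $v$ with $0\le v(x-te)\le\sqrt n$ for all $x\in G$. Then
$$\frac1n-|B-Q|\le vBv\le\sqrt n\,|b|,$$
so that $n|b|^2+|B-Q|^2\ge1/(2n^2)$. By Step 2, (9) and Markov's inequality,
$$\Pr(\gamma_\lambda(t)>\sigma)\le\kappa/\sigma,\qquad\kappa=8n^4\alpha.$$

*Step 5: integration.* For large $k$ we have $\kappa<1$. Since $\gamma_\lambda\le1$, integration in $\sigma$ gives
$$\mathbb E\gamma_\lambda(t)\le\kappa\big(1+\ln(1/\kappa)\big)\le k^c\exp(-kh(\delta)).$$
Here we used $k-n=O(\ln k)$, with a constant depending only on $\delta$. The law of $\lambda$ does not depend on $t$, and $\gamma_\lambda(0)=\gamma_\lambda(1)=0$ by (2). Fubini's theorem now proves a).

b) Assume $\delta+3/k\le1/2$. By concavity of $h$,
$$M:=\sum_{j\le\delta k+3}\binom kj\le\exp\big(kh(\delta)+3h'(\delta)\big).$$
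Put $\tau=1/(8k^2M)$. Fix $\lambda\in\Lambda_k$ and let $I=\{i:\lambda_i>\tau\}$. Let $V$ be the set of sums $\sum_{i\in I'}\lambda_i$, where $I'\subset I$ has at most $\delta k+3$ elements. Then $V$ has at most $M$ points.

Suppose that $t\in[\delta,\delta+1/k]$ and $\gamma_\lambda(t)\le\tau$, and let $X$ have an optimal law. Then $\sum_{i\in I}|\mathbb EX_i-t|\le1$, so
$$\mathbb E\sum_{i\in I}X_i\le kt+1\le\delta k+2.$$
By Markov's inequality, the event $\sum_{i\in I}X_i\le\delta k+3$ has probability at least $1/(\delta k+3)\ge1/k$. Since $\mathbb E|\lambda X-t|\le\tau$, this event contains an outcome with $|\lambda X-t|\le k\tau$. The indices outside $I$ contribute at most $k\tau$ to $\lambda X$. Hence $\operatorname{dist}(t,V)\le2k\tau$.

The set of such $t$ therefore has length at most $4k\tau M=1/(2k)$. So $\gamma_\lambda>\tau$ on at least half of $[\delta,\delta+1/k]$, and
$$\int\gamma_\lambda(f)\,d\mu\ge\frac\tau{2k}=\frac1{16k^3M}.$$
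This holds for every $\lambda$, which proves b). □

## 4. SET VECTOR FUNCTIONS AND VECTOR OPTIMIZATION

Let $C\ne\{0\}$ be a closed convex pointed cone in $\mathbb R^p$. Its positive polar $C^*$ spans $\mathbb R^p$. A bounded function $F:\mathcal S\to\mathbb R^p$ on a $k$-convex family is called *$C$-convex of order $k$* if
$$\sum_{i=1}^k\lambda_iF(A_i)\in z+C$$
for every cluster value $z$ of $F$ along a corresponding mixing sequence. Since $C=C^{**}$, this means that $aF$ is $k$-convex for every $a\in C^*$.

**16. Remark:** For bounded $F$, order $2$ is the $C$-convexity of [6], as one sees by passing to subsequences along which $F$ converges.

We do not need the further hypotheses on $C$ made in [6]. These are that $\mathbb R^p_+\subset C$, and that $\alpha^n\in y^n+C$ and $\alpha^n\to\alpha$ imply $\alpha\in\limsup y^n+C$, with a coordinatewise upper limit. They in fact force $C=\mathbb R^p_+$. Given $c\in C$, take $\alpha^n=0$ and let $y^n$ alternate between $0$ and $-c$. Then $(-c)_+\in C\cap(-C)=\{0\}$. □

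We can now describe the standing hypothesis of [6] by inequalities between values of $F$.

**17. Theorem:** *Let $\mathcal S$ be $k$-convex for every $k$, for instance $\mathcal S=\mathcal A$. For $F:\mathcal S\to\mathbb R^p$, the following are equivalent:*

*a) $F$ is weakly continuous and $C$-convex;*

*b) $F$ is bounded, uniformly continuous and $C$-convex of every order.* □

*Proof:* Assume b), and let $a\in C^*$. By Lemma 4, $(aF)_L$ is $L$-Lipschitz and $k$-convex for all $k$. By Theorem 9 and Lemma 10, its oscillation is at most $L/(2k)$ for all $k$, so it is weakly continuous. The same is then true of the uniform limit $aF$ on $\mathcal S$. Since $C^*$ spans $\mathbb R^p$, we obtain a).

Assume a). Then $F$ extends to a continuous map $\overline F$ on the compact convex set $\overline{\mathcal S}$, so it is bounded. If $\mu(A_n\triangle B_n)\to0$, every subsequence has a further subsequence along which $A_n$ and $B_n$ have a common weak limit. Hence $F(A_n)-F(B_n)\to0$, and $F$ is uniformly continuous. Finally, passing to weak limits in the inequality for two sets shows that $a\overline F$ is convex on $\overline{\mathcal S}$ for each $a\in C^*$. The ordinary Jensen inequality and the continuity of $\overline F$ give convexity of every order. □

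**18. Remark:** Continuity for $\mu(A\triangle B)$ cannot replace uniform continuity in b), even for $p=1$ and $\mathcal S=\mathcal A$. Let $f$ be a density that is not a simple function. As in Step 3 of Theorem 9, there are $\beta>0$ and sets $W_n\rightharpoonup f$ with mutual distances greater than $\beta$. Put
$$\Phi(g)=\sup_{n\ge1}\Big(1-\frac n\beta\|g-I_{W_{2n}}\|\Big)_+.$$
By (1), each term is convex and weakly continuous. Every $g\ne f$ has a weak neighborhood on which all but finitely many terms vanish. So $\Phi$ is convex, and weakly continuous except possibly at $f$.

No finite mixture equals $f$. The restriction of $\Phi$ to $\mathcal A$ is therefore bounded, continuous and $k$-convex for every $k$. Yet it equals $1$ at $W_{2n}$ and $0$ at $W_{2n+1}$. □

Consider now the problem
$$(P)\qquad C\text{-min}\,\{F(A):A\in\mathcal S\}.$$
A point $y$ of the closure of $F(\mathcal S)$ is $C$-minimal if that closure meets $y-C$ only at $y$. Such a value need not be attained by a set. We call $f$ a *relaxed solution with value $y$* if $A_n\rightharpoonup f$ and $F(A_n)\to y$ for some sequence in $\mathcal S$.

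Knowing $f$, one would like to approach $y$ with any convenient sets $Z_n\rightharpoonup f$. Weak continuity permits this. Without it, the worst possible loss is as follows.

**19. Theorem:** *Let $c\in C\setminus\{0\}$.*

*a) Let $F$ be bounded and $C$-convex of order $k$ on a $k$-convex family $\mathcal S$, with*
$$F(A)-F(B)+\mu(A\triangle B)\,c\in C\qquad\text{for all }A,B\in\mathcal S.\tag{10}$$
*Let $f$ be a relaxed solution of $(P)$ with value $y$. If $Z_n\in\mathcal S$, $Z_n\rightharpoonup f$ and $F(Z_n)\to z$, then*
$$y+\omega_k(f)\,c\in z+C.$$

*b) Let $f\in\overline{\mathcal A}$ and $0<\beta<\omega_k(f)$. There is such an $F$ on $\mathcal A$ for which $f$ is a relaxed solution with value $0$, while some sequence $Z_n\rightharpoonup f$ gives a limit $z\in\beta c+C$.* □

*Proof:* a) For $a\in C^*$, the function $aF$ is $k$-convex, and it is $(ac)$-Lipschitz by (10). Theorem 9 gives $az-ay\le(ac)\,\omega_k(f)$. Conclude by $C=C^{**}$.

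b) Take $F=Hc$, with $H$ as in Theorem 9 b). This function is $C$-convex of order $k$ and satisfies (10). The closure of its range contains $0$ and lies in $\mathbb R_+c$, so $0$ is $C$-minimal. The two assertions follow from $\overline H(f)=0$ and $\hat H(f)\ge\beta$. □

## 5. CONCLUSION

Convexity through Morris sequences is the first level of a strict hierarchy of Jensen inequalities. For bounded uniformly continuous functions on $\mathcal A$, the whole hierarchy is equivalent to convexity together with weak continuity.

For $1$-Lipschitz functions, the level $k$ leaves exactly the worst-case defect $\omega_k(f)$. Its maximum is $1/(2k)$, and its constant zeros are the values of $k\times k$ games with payoffs $0$ and $1$. For fixed $0<\delta<1/2$, its supremum over $\delta\le f\le1-\delta$ is $\exp(-kh(\delta)+O(\ln k))$. Under (10), the same quantity measures the loss in passing from a relaxed solution of a vector optimization problem back to sets.
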